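# The first-order error of a hybrid relaxed CQ algorithm with self-adaptive step size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the leading error term of the hybrid relaxed CQ algorithm of Wang et al. for a single constraint $Ax\in Q$. Here $Q$ is closed and convex, its level function is the distance, and $A$ is surjective with condition number $\kappa$. The effective relaxation $\omega\in(0,2)$ is constant. The viscosity parameters satisfy $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^2)$, and the inertial terms are $O(\alpha_n^2)$. We determine exactly when the self-adaptive CQ operator is nonexpansive for every $Q$. For $\omega\ge2/3$ this gives a sharp threshold. If $\omega\kappa^2<2$, the residual divided by $\alpha_n$ converges to an explicit multiple of the Lagrange multiplier. For every invertible matrix with $\omega\kappa^2>2$, it fails to converge on an open set of problems, from almost every starting point. Whenever it converges, the error constant is $O(\kappa)$. For linear equations, the worst-case constant is $\kappa^2/2+O(\kappa)$ for every fixed $\omega$.

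**Keywords:** split-feasibility problem; self-adaptive step size; viscosity method; nonexpansive mapping; condition number

**Mathematics Subject Classification:** 47H09, 47J25, 65K10

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] solves it by

$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big),\qquad 0<\tau_n<2/\|A\|^2 .$$

López et al. [3] removed the need for $\|A\|$ by choosing $\tau_n=\rho_nf(x_n)/\|\nabla f(x_n)\|^2$, where $f=\frac12\|(I-P_Q)A\,\cdot\,\|^2$ and $0<\rho_n<4$. Following Fukushima [4], Yang [5] replaced $C$ and $Q$ by half-spaces $C_n$ and $Q_n$, obtained by linearizing their level functions.

Wang et al. [6] combined these devices with a demicontractive mapping $S$, a contraction $g$ and a strongly monotone operator $B$:

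$$\begin{cases}d_n=x_n+\mu_n(x_n-x_{n-1}),\\ y_n=P_{C_n}\big((1-\delta_n)(d_n-\tau_nA^*(I-P_{Q_n})Ad_n)+\delta_n((1-\sigma_n)d_n+\sigma_nSd_n)\big),\\ x_{n+1}=\alpha_n\lambda g(x_n)+\beta_nd_n+((1-\beta_n)I-\alpha_nB)y_n.\end{cases} \tag{1.2}$$

They proved strong convergence to a point $x^*$, without a rate. Their Table 1 shows more than convergence. In its last four rows, the quotient $\|x_n-x^*\|/\alpha_n$ equals

$$3.1894,\qquad 3.1885,\qquad 3.1878,\qquad 3.1877 .$$

This suggests a question. *Does the error of (1.2) have a first-order term in $\alpha_n$, and how large is it?*

For a fixed step size and linear equations, this is a question about a linear recurrence. The self-adaptive step is nonlinear at every scale. Its operator is a relaxed subgradient projection and is strongly quasi-nonexpansive [7], but subgradient projections need not be nonexpansive [8].

The $O(1/n)$ residual bounds of Sabach and Shtern [9] and Lieder [10] require nonexpansiveness. Barros et al. [11] recently obtained rates for Halpern iterations with projection-type operators under Hölder error bounds. These are order estimates, and they do not identify a leading term. Without a viscosity term, adaptive gradient steps on quadratics are known to zigzag [12] or to behave chaotically [13]. We know of no corresponding analysis with a viscosity term.

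To isolate the self-adaptive step, we take $C=H_1$, $S=I$, the level function $\operatorname{dist}(\cdot,Q)$ and a surjective $A$ with condition number $\kappa$. We keep $\beta_n=\beta$, $\delta_n=\delta$ and $\rho_n=\rho$ constant, and put

$$\omega=\tfrac12(1-\beta)(1-\delta)\rho\in(0,2). \tag{1.3}$$

Under the parameter conditions of Section 3, we prove the following.

1. The self-adaptive operator is nonexpansive for every $Q$ if and only if $\omega\le\Lambda(\kappa)$, where
$$\Lambda(\kappa)=\begin{cases}2/\kappa^2,&\kappa^2\le3,\\ 2-\frac14(\kappa+\kappa^{-1})^2,&\kappa^2\ge3.\end{cases} \tag{1.4}$$
2. If $\omega<\Lambda(\kappa)$, then $(I-P_Q)Ax_n/\alpha_n$ converges to an explicit limit for every $Q$.
3. Let $A$ be an invertible matrix. If $\omega\kappa^2>2$, this convergence fails on an open set of problems, from almost every starting point. So the threshold is sharp for $\omega\ge2/3$. If $\kappa\ge2+\sqrt3$, the failure occurs for every $\omega$.
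4. When the limit exists, the normalized error constant is at most $(\kappa+\kappa^{-1})/(2\omega)$. For linear equations, the worst-case constant is $\kappa^2/2+O(\kappa)$ for every fixed $\omega$. Its leading term does not contain the factor $\omega(2-\omega)$ of the usual one-step estimate.

We do not settle the case $\omega\kappa^2=2$. For $\omega<2/3$, our necessary and sufficient conditions do not meet.

## 2. Preliminaries

From now on, $A\ne0$ is onto, $\Delta=A^{-1}(Q)$ and $\omega\in(0,2)$. We write

$$\sigma_A=\inf_{\|y\|=1}\|A^*y\|>0,\qquad \kappa=\frac{\|A\|}{\sigma_A},\qquad k=\kappa^2,\qquad A^\dagger=A^*(AA^*)^{-1}.$$

The range $\mathcal R(A^*)$ equals $(\ker A)^\perp$, and $\|Aw\|\ge\sigma_A\|w\|$ on it. The symbol $z\otimes z$ denotes the operator $y\mapsto\langle z,y\rangle z$.

**Definition 2.1.** A mapping $U$ is *averaged* if $U=(1-a)I+aU'$ with $a\in(0,1)$ and $U'$ nonexpansive. In that case [14],

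$$\|Ux-Uy\|^2\le\|x-y\|^2-\tfrac{1-a}{a}\|(I-U)x-(I-U)y\|^2. \tag{2.1}$$

**Definition 2.2.** Put $r(x)=(I-P_Q)Ax$, $\Phi(0)=0$ and

$$\Phi(y)=\frac{\|y\|^2}{\|A^*y\|^2}A^*y\quad(y\neq0).$$

The *self-adaptive CQ operator* is

$$Tx=x-\omega\Phi(r(x)).$$

We write $T_0$ for this operator when $Q=\{0\}$.

The map $\Phi$ is a positively homogeneous homeomorphism of $H_2$ onto $\mathcal R(A^*)$. Its inverse is given by

$$\Phi^{-1}(A^*y)=\frac{\|A^*y\|^2}{\|y\|^2}\,y. \tag{2.2}$$

**Lemma 2.1** (Kantorovich's inequality for $AA^*$ [15]). *For all $y\in H_2$,*

$$\|A^*y\|\,\|A^\dagger y\|\le\tfrac12(\kappa+\kappa^{-1})\|y\|^2 .$$

**Lemma 2.2.** *We have $\operatorname{Fix}(T)=\Delta$. For all $x\in H_1$,*

(i) $\|\Phi(r(x))\|\le\operatorname{dist}(x,\Delta)\le\|A^\dagger r(x)\|$;

(ii) $\operatorname{dist}(Tx,\Delta)\le q\operatorname{dist}(x,\Delta)$, *where* $q=\big(1-4\omega(2-\omega)(\kappa+\kappa^{-1})^{-2}\big)^{1/2}<1$.

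*Proof.* Since $\Phi$ vanishes only at $0$, we have $\operatorname{Fix}(T)=\Delta$. Let $r=r(x)\ne0$. The point $x-\Phi(r)$ is the projection of $x$ onto the half-space $\{y:\langle r,Ay-P_QAx\rangle\le0\}$, which contains $\Delta$. Also $x-A^\dagger r\in\Delta$. This proves (i), and it gives

$$\|Tx-p\|^2\le\|x-p\|^2-\omega(2-\omega)\|\Phi(r)\|^2,\qquad p\in\Delta.$$

By Lemma 2.1, $\|\Phi(r)\|=\|r\|^2/\|A^*r\|\ge2\|A^\dagger r\|/(\kappa+\kappa^{-1})$. Taking $p=P_\Delta x$ and using (i) proves (ii). □

The increments of an averaged iteration vary slowly; this idea goes back to [16]. The next lemma uses it on windows of length comparable to $1/\alpha_n$.

**Lemma 2.3.** *Let $U$ be averaged with a fixed point, and let $F$ be Lipschitz continuous. Let $0<\alpha_n\to0$ and $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^2)$. Suppose that*

$$x_{n+1}=Ux_n-\alpha_nFx_n+O(\alpha_n^2),\qquad x_n\to x^*,\qquad \operatorname{dist}(x_n,\operatorname{Fix}(U))=O(\alpha_n).$$

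*Then $(x_n-Ux_n)/\alpha_n\to-Fx^*$.*

*Proof.* Put $v=-Fx^*$, $\eta_j=x_j-Ux_j$ and $s_j=x_{j+1}-x_j$. Both $\eta_j$ and $s_j$ are $O(\alpha_j)$, and

$$s_j=-\eta_j+\alpha_jv+o(\alpha_j). \tag{2.3}$$

We must show that $s_n=o(\alpha_n)$. Subtracting consecutive steps gives

$$s_{j+1}=Ux_{j+1}-Ux_j+O(\alpha_j^2)=s_j-(\eta_{j+1}-\eta_j)+O(\alpha_j^2).$$

By (2.1), there are constants $c,K>0$ such that

$$\|s_{j+1}\|\le\|s_j\|+K\alpha_j^2,\qquad c\|s_{j+1}-s_j\|^2\le\|s_j\|^2-\|s_{j+1}\|^2+K\alpha_j^3. \tag{2.4}$$

Choose $K_0$ with $|\alpha_{j+1}^{-1}-\alpha_j^{-1}|\le K_0$ and $\alpha_j^{-1}\le K_0j$ for all $j$. Fix $0<\epsilon\le1/(4K_0)$. For large $n$, put

$$\alpha=\alpha_n,\qquad \ell=\lfloor\epsilon/\alpha\rfloor,\qquad N=\lfloor\ell^{1/4}\rfloor .$$

Then $n-2\ell\ge n/2$, and $\alpha/2\le\alpha_j\le2\alpha$ for $n-2\ell\le j\le n$. Below, $K$ may change but does not depend on $n$ or $\epsilon$. Summing the second inequality in (2.4) and applying the Cauchy–Schwarz inequality, we get

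$$\sum_{i=n-2\ell}^{n-1}\|s_{i+1}-s_i\|\le K\alpha\sqrt\ell. \tag{2.5}$$

Let $n-\ell\le j<n$ and $b_j=\sum_{i=j-N}^{j-1}\|s_{i+1}-s_i\|$. Since $\langle\eta_j,x_j-p\rangle\ge0$ for every $p\in\operatorname{Fix}(U)$,

$$\langle\eta_j,x_j-x_{j-N}\rangle\ge-\|\eta_j\|\operatorname{dist}(x_{j-N},\operatorname{Fix}(U))\ge-K\alpha^2.$$

Moreover, $\|x_j-x_{j-N}-Ns_j\|\le Nb_j$. Hence

$$-\langle\eta_j,s_j\rangle\le K\alpha^2/N+K\alpha b_j.$$

Take the inner product of (2.3) with $s_j/\alpha_j$ and sum over $j$. By (2.5),

$$\sum_{j=n-\ell}^{n-1}\frac{\|s_j\|^2}{\alpha_j}\le\langle v,x_n-x_{n-\ell}\rangle+\frac{K\alpha\ell}{N}+KN\alpha\sqrt\ell+o(\alpha\ell).$$

The right side tends to zero as $n\to\infty$. Since $\alpha\ell\to\epsilon$, it follows that $\min_{n-\ell\le j<n}\|s_j\|=o(\alpha)$. The first inequality in (2.4) now gives $\limsup\|s_n\|/\alpha_n\le K\epsilon$. Let $\epsilon\to0$. □

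**Lemma 2.4.** *Let $w_{n+1}=T_0w_n+u_n$, where $w_n,u_n\in\mathcal R(A^*)$ and $\|u_n\|\le1$. Then*

$$\limsup_{n\to\infty}\|w_n\|\le\tfrac12\kappa^2+K_\omega\kappa,$$

*where $K_\omega$ depends only on $\omega$.*

*Proof.* Scaling $A$ does not change $T_0$, so assume $\|A\|=1$. In this proof, $K$ denotes constants depending only on $\omega$. Define

$$V(w)=\|w\|^2+\gamma\|Aw\|^2,\qquad \gamma=\frac{2(1-\omega)}{\omega}>-1.$$

Then $V\ge0$. For $w\in\mathcal R(A^*)$, put $w^+=T_0w$ and $p=w-w^+$. The definition of $T_0$ gives

$$\|w\|^2-\|w^+\|^2=\frac{2-\omega}{\omega}\|p\|^2,\qquad \langle Aw,Aw^+\rangle=(1-\omega)\|Aw\|^2. \tag{2.6}$$

Therefore,

$$\|Ap\|^2=(2\omega-1)\|Aw\|^2+\|Aw^+\|^2,\qquad \|A(w+w^+)\|^2=(3-2\omega)\|Aw\|^2+\|Aw^+\|^2.$$

Combining these identities, we obtain

$$V(w)-V(w^+)=\|A(w+w^+)\|^2+\frac{2-\omega}{\omega}\big(\|p\|^2-\|Ap\|^2\big). \tag{2.7}$$

Both terms on the right are nonnegative. Denote their sum by $t^2$, with $t\ge0$.

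Since $\langle Aw,A(w+w^+)\rangle=(2-\omega)\|Aw\|^2$, we have $\|Aw\|\le Kt$. It follows that $\|Aw^+\|$, $\|Ap\|$ and $\|p\|$ are also at most $Kt$. Hence

$$2\|w^+\|\le2\|w\|\le\|w+w^+\|+\|p\|\le(\kappa+K)t.$$

For $\|u\|\le1$, expansion of the quadratic form $V$ yields

$$V(w^++u)\le V(w)-t^2+(\kappa+K)t+K.$$

Thus there is $K_1=K_1(\omega)$ such that $V(w^++u)\le V(w)-1$ when $t\ge\kappa+K_1$. When $t<\kappa+K_1$, the preceding estimates give

$$V(w^++u)\le\tfrac14(\kappa+K)^4+K\kappa^2\le M^2,$$

where $M=\frac12\kappa^2+K_2\kappa$ for a suitable $K_2=K_2(\omega)$. Consequently, $V(w_n)\le M^2$ for all large $n$.

It remains to pass from $V$ to the norm. Let $w=w_n$ with $n$ large. If $\|w^+\|\le\|w\|-2$, then $\|w_{n+1}\|\le\|w_n\|-1$. Otherwise, (2.6) and $\|p\|\ge\omega\|Aw\|$ give $\omega(2-\omega)\|Aw\|^2\le4\|w\|$. Then

$$\|w\|^2\le V(w)+\|Aw\|^2\le M^2+K\|w\|,$$

so $\|w_{n+1}\|\le M+K+1$. Hence this last bound holds for all large $n$. □

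## 3. Results

We use the following conditions.

$(C_1)$ $0<\alpha_n<1$, $\alpha_n\to0$ and $|\alpha_{n+1}-\alpha_n|=O(\alpha_n^2)$.

$(C_2)$ $0<\varepsilon_n=O(\alpha_n^2)$.

$(C_3)$ $\mu\ge0$, $\beta\in[0,1)$, $\delta\in(0,1)$, $\rho\in(0,4)$, and $\omega$ is given by (1.3).

$(C_4)$ $B$ is $L$-Lipschitz continuous and $\bar\lambda$-strongly monotone, $g$ is a $k_0$-contraction, $\lambda>0$ and $\lambda k_0<\bar\lambda$.

Condition $(C_1)$ implies $\alpha_{n+1}/\alpha_n\to1$ and $\sum\alpha_n=\infty$. The choices $\alpha_n=cn^{-p}$, with $0<c<1$ and $0<p\le1$, and $\varepsilon_n=n^{-2}$ used in [6] satisfy $(C_1)$ and $(C_2)$.

---

**Algorithm 1** (the method of [6] with $C=H_1$, $S=I$ and $\varphi=\operatorname{dist}(\cdot,Q)$)

**Initialization:** Choose $x_0,x_1\in H_1$.

**Step 1.** Set $d_n=x_n+\mu_n(x_n-x_{n-1})$. Here $\mu_n=\min\{\mu,\varepsilon_n/\|x_n-x_{n-1}\|\}$ if $x_n\ne x_{n-1}$, and $\mu_n=\mu$ otherwise.

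**Step 2.** Choose $\chi_n\in\partial\varphi(Ax_n)$. Put

$$Q_n=\{y:\varphi(Ax_n)\le\langle\chi_n,Ax_n-y\rangle\},\qquad f_n=\tfrac12\|(I-P_{Q_n})A\,\cdot\,\|^2,$$

$$y_n=d_n-(1-\delta)\rho\,\frac{f_n(d_n)}{\|\nabla f_n(d_n)\|^2}\nabla f_n(d_n),$$

with $y_n=d_n$ if $\nabla f_n(d_n)=0$.

**Step 3.** Set $x_{n+1}=\alpha_n\lambda g(x_n)+\beta d_n+((1-\beta)I-\alpha_nB)y_n$.

---

Put $F=B-\lambda g$. By [6, Theorem 3.1], under $(C_1)$–$(C_4)$ the sequence $\{x_n\}$ converges strongly to the unique $x^*\in\Delta$ such that $\langle Fx^*,z-x^*\rangle\ge0$ for all $z\in\Delta$.

Since $\Delta+\ker A=\Delta$, there is a unique $y^*\in H_2$ with

$$v:=-Fx^*=A^*y^*.$$

The vector $y^*$ is normal to $Q$ at $Ax^*$, so it is the Lagrange multiplier of the constraint. Define

$$r^*=\frac{\|v\|^2}{\omega\|y^*\|^2}\,y^*, \tag{3.1}$$

with $r^*=0$ if $v=0$. By (2.2), $r^*$ is the unique solution of $\omega\Phi(r^*)=v$.

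**Theorem 3.1.** *Let $A$ be surjective, $\omega\in(0,2)$, and let $\Lambda$ be given by (1.4). The following are equivalent:*

(i) *$T$ is nonexpansive for every nonempty closed convex set $Q$;*

(ii) *$T_0$ is nonexpansive;*

(iii) *$\omega\le\Lambda(\kappa)$.*

*If $\omega<\Lambda(\kappa)$, then $T$ is averaged for every $Q$.*

*Proof.* For $y\ne0$, put

$$z=y/\|y\|,\qquad \theta=\|A^*z\|^{-2},\qquad P=\theta A^*(z\otimes z)A,\qquad R=I-2P.$$

Then $P$ is the orthogonal projection onto the line through $A^*z$, and $R$ is an isometry with $RP=-P$. Differentiation gives

$$\Phi'(y)y_1=2\theta\langle z,y_1\rangle A^*z+\theta RA^*y_1.$$

Suppose that $y_1=(z\otimes z+E)Ah$, where $E$ is positive semidefinite. Then

$$h-\omega\Phi'(y)y_1=R(I-\Sigma_E)h,\qquad \Sigma_E=\theta A^*\big((2-\omega)z\otimes z+\omega E\big)A. \tag{3.2}$$

The operator $\Sigma_E$ is positive semidefinite. Hence $\|R(I-\Sigma_E)\|\le1$ if and only if $\|\Sigma_E\|\le2$.

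We first compute this condition for $E=\zeta\otimes\zeta$, where $\zeta\perp z$ is a unit vector. Write the compression of $\theta AA^*$ to $\operatorname{span}\{z,\zeta\}$ as

$$\begin{pmatrix}1&a\\a&a'\end{pmatrix}.$$

Its eigenvalues satisfy $0<t\le1\le t'\le kt$. We have $a'=t+t'-1$ and $a^2=a'-tt'$. The nonzero eigenvalues of $\Sigma_E$ are those of

$$G=\begin{pmatrix}2-\omega&a\sqrt{\omega(2-\omega)}\\a\sqrt{\omega(2-\omega)}&\omega a'\end{pmatrix}.$$

The first diagonal entry of $2I-G$ is $\omega>0$. Its determinant is $\omega\psi(t,t')$, where

$$\psi(t,t')=4-2(t+t')+(2-\omega)tt'.$$

Thus

$$\|\Sigma_{\zeta\otimes\zeta}\|\le2\iff\psi(t,t')\ge0. \tag{3.3}$$

For $t\le1$, the function $\psi$ decreases in $t'$. Moreover,

$$\frac{\psi(t,kt)}{kt^2}=2-\omega-\frac{2(k+1)t^{-1}-4t^{-2}}{k}.$$

Over $1\le t^{-1}\le k$, the right side is smallest at $t^{-1}=\max\{1,(k+1)/4\}$. Therefore,

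$$\min_{1/k\le t\le1}\frac{\psi(t,kt)}{kt^2}=\Lambda(\kappa)-\omega. \tag{3.4}$$

(iii)⇒(i). Fix $x,h\in H_1$ and put $y(s)=r(x+sh)$ for $s\in[0,1]$. This is a Lipschitz curve in a Hilbert space, so it is differentiable almost everywhere. Consider a point of differentiability at which $y\ne0$.

The mapping $I-P_Q$ is firmly nonexpansive and is the gradient of $\frac12\operatorname{dist}^2(\cdot,Q)$; see [14]. These two facts give

$$\|\dot y\|^2\le\langle\dot y,Ah\rangle,\qquad\langle z,\dot y\rangle=\langle z,Ah\rangle.$$

So $\dot y=\langle z,Ah\rangle z+b$, where $b\perp z$ and $\|b\|^2\le\langle b,Ah\rangle$.

If $b=0$, take $E=0$; then $\|\Sigma_E\|=2-\omega$. Otherwise, put $\zeta=b/\|b\|$. Then $b=EAh$ for $E=c\,\zeta\otimes\zeta$ with some $c\in(0,1]$, and $\|\Sigma_E\|\le2$ by (3.3) and (3.4). In both cases, (3.2) gives

$$\Big\|\frac{d}{ds}T(x+sh)\Big\|\le\|h\|.$$

The set $\{s:y(s)=0\}$ is empty or a closed interval, and $T(x+sh)=x+sh$ on it. The curve $s\mapsto T(x+sh)$ is continuous, and it is locally Lipschitz outside that set. Integration gives $\|T(x+h)-Tx\|\le\|h\|$.

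(i)⇒(ii) is immediate.

(ii)⇒(iii). Suppose that $\omega>\Lambda(\kappa)$; in particular, $\kappa>1$. Since $\Lambda$ is continuous, there is a plane in $H_2$ on which the compression of $AA^*$ has eigenvalue ratio $k'$ with $\omega>\Lambda(\sqrt{k'})$.

As the orthonormal pair $(z,\zeta)$ rotates in this plane, $t$ takes every value in $[1/k',1]$, and $t'=k't$. By (3.3) and (3.4), some pair has $\|\Sigma_{\zeta\otimes\zeta}\|>2$. By (3.2),

$$T_0'(A^\dagger z)=R(I-\Sigma_{I-z\otimes z}).$$

Since $\Sigma_{I-z\otimes z}\succeq\Sigma_{\zeta\otimes\zeta}$, this derivative has norm greater than one. Hence (ii) fails.

Finally, if $\omega<\omega'<\Lambda(\kappa)$, then $T$ is a proper convex combination of $I$ and the nonexpansive operator with parameter $\omega'$. □

**Theorem 3.2.** *Let $A$ be surjective, let $Q$ be nonempty, closed and convex, and let $\{x_n\}$ be generated by Algorithm 1 under $(C_1)$–$(C_4)$. Then:*

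(i) $\displaystyle\limsup_{n\to\infty}\frac{\operatorname{dist}(x_n,\Delta)}{\alpha_n}\le\frac{\|v\|}{1-q}$, *with $q$ as in Lemma 2.2.*

(ii) *If $r(x_n)/\alpha_n$ converges in norm, its limit is $r^*$, and*

$$\limsup_{n\to\infty}\frac{\operatorname{dist}(x_n,\Delta)}{\alpha_n}\le\frac{\kappa+\kappa^{-1}}{2\omega}\|v\|. \tag{3.5}$$

(iii) *If $\omega<\Lambda(\kappa)$, then $r(x_n)/\alpha_n\to r^*$ in norm.*

*Proof.* Put $D_n=A^{-1}(Q_n)$. The formula for the projection onto a half-space gives

$$y_n=d_n-\tfrac12(1-\delta)\rho\,(I-P_{D_n})d_n.$$

If $r(x_n)\ne0$, then $\chi_n=r(x_n)/\|r(x_n)\|$. If $r(x_n)=0$, then $x_n\in D_n$. In either case,

$$(I-P_{D_n})x_n=\Phi(r(x_n)).$$

Relaxed projections with parameter in $(0,2)$ are nonexpansive, and $\|d_n-x_n\|\le\varepsilon_n$. Hence

$$x_{n+1}=Tx_n-\alpha_nFx_n+\xi_n,\qquad \|\xi_n\|\le\varepsilon_n+L\alpha_n\big(\varepsilon_n+2\|\Phi(r(x_n))\|\big). \tag{3.6}$$

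(i) Since $x_n\to x^*$, we have $\xi_n=o(\alpha_n)$. By Lemma 2.2, the numbers $a_n=\operatorname{dist}(x_n,\Delta)/\alpha_n$ satisfy

$$a_{n+1}\le(1+o(1))\big(qa_n+\|v\|+o(1)\big).$$

This proves (i).

(ii) Suppose that $r(x_n)/\alpha_n\to\bar r$. By (3.6),

$$\frac{x_{n+1}-x_n}{\alpha_n}\to v-\omega\Phi(\bar r).$$

This vector is zero, because $\{x_n\}$ is bounded and $\sum\alpha_n=\infty$. Thus $\bar r=r^*$. Lemma 2.2(i) now bounds the left side of (3.5) by $\|A^\dagger r^*\|$. For $v\ne0$, Lemma 2.1 gives

$$\|A^\dagger r^*\|=\frac{\|v\|}{\omega}\cdot\frac{\|A^*y^*\|\,\|A^\dagger y^*\|}{\|y^*\|^2}\le\frac{\kappa+\kappa^{-1}}{2\omega}\|v\|.$$

(iii) By (i), Lemma 2.2 and (3.6), we have $\xi_n=O(\alpha_n^2)$. The operator $T$ is averaged by Theorem 3.1. Lemma 2.3 therefore gives $\omega\Phi(r(x_n)/\alpha_n)\to v$, and it remains to apply $\Phi^{-1}$. □

For the converse, take $Q=\{0\}$, $\mu=\beta=0$, $B=I$, $\lambda=1$ and $g\equiv u$. Algorithm 1 becomes

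$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_0x_n. \tag{3.7}$$

If $A$ is invertible, then $x^*=0$ and $v=u$.

**Theorem 3.3.** *Let $A$ be an invertible $d\times d$ matrix with $d\ge2$, and let $m_1\le\dots\le m_d$ be the eigenvalues of $A^*A$. Assume $(C_1)$. Call $u\neq0$ exceptional if, for Lebesgue-almost every $x_1$, the sequence $Ax_n/\alpha_n$ from (3.7) does not converge. Then:*

(i) *If $\omega\kappa^2>2$, there is a nonempty open set of exceptional $u$.*

(ii) *The same holds if $\kappa^2\ge3$ and $\omega>2-\frac18(\kappa+\kappa^{-1})^2$.*

(iii) *Every $u$ with $\omega m_{d-1}\langle(A^*A)^{-1}u,u\rangle>2\|u\|^2$ is exceptional.*

*Proof.* Each hypothesis implies $k>1$. Let $e_1,\dots,e_d$ be corresponding orthonormal eigenvectors of $A^*A$. For $u\ne0$, let $P$ be the orthogonal projection onto $\mathbb Ru$, and put

$$\theta=\frac{\langle(A^*A)^{-1}u,u\rangle}{\|u\|^2},\qquad D=\theta A^*A,\qquad t_i=\theta m_i,\qquad p_i=\frac{\langle u,e_i\rangle^2}{\|u\|^2}.$$

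Then $\sum p_i=\sum p_i/t_i=1$. By (3.2), at every $w$ for which $A^*Aw$ is a nonzero multiple of $u$,

$$T_0'(w)=J(u):=I-\omega N,\qquad N=D+2P(I-D). \tag{3.8}$$

The formula for a rank-one perturbation gives

$$\det(N-sI)=\prod_i(t_i-s)+2\sum_ip_i(1-t_i)\prod_{j\ne i}(t_j-s). \tag{3.9}$$

We first show that $J(u)$ has spectral radius greater than one in each case.

In case (i), take $u=e_1$. Then $N=D$, and $J(u)$ has the eigenvalue $1-\omega k<-1$.

In case (ii), take $u\in\operatorname{span}\{e_1,e_d\}$. This plane is invariant under $N$, and $t=t_1$ can be any number in $[1/k,1]$. On the plane, $N$ has trace $2-(k+1)t+2kt^2$ and determinant $kt^2$. So the restriction of $J(u)$ has determinant

$$\pi(t)=1-\omega\big(2-(k+1)t+(2-\omega)kt^2\big). \tag{3.10}$$

At $t=4/(k+1)\in[1/k,1]$, the hypothesis gives $\pi(t)>1$.

In cases (i) and (ii), continuity of the spectral radius extends the conclusion to an open set of vectors $u$.

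In case (iii), $t_d\ge t_{d-1}>2/\omega>1$. The values of (3.9) at $s=t_{d-1}$ and $s=t_d$ have nonpositive product. Hence $N$ has an eigenvalue in $[t_{d-1},t_d]$, and $J(u)$ has an eigenvalue below $-1$.

It remains to show that $u$ is exceptional whenever $J=J(u)$ has spectral radius greater than one. We use a standard stable-set argument; compare [17]. The vectors $w_n=x_n/\alpha_n$ satisfy

$$w_{n+1}=\Psi_n(w_n),\qquad \Psi_n(w)=\frac{\alpha_n}{\alpha_{n+1}}\big((1-\alpha_n)T_0w+u\big).$$

By Theorem 3.2(ii), their only possible limit is $w^*=A^{-1}r^*\ne0$. Since $A^*Aw^*$ is a positive multiple of $u$, we have $T_0'(w^*)=J$.

Choose numbers $a>b>1$, a $J$-invariant splitting $\mathbb R^d=E^+\oplus E^-$ with $E^+\ne\{0\}$, and norms on the two parts such that

$$|Jz|\ge a|z|\ \text{ on }E^+,\qquad |Jz|\le b|z|\ \text{ on }E^-.$$

Use the maximum of these norms on $\mathbb R^d$, and fix $0<\epsilon<(a-b)/2$. On a small closed ball $\mathcal B$ about $w^*$, the map $\Psi_n-J$ is $\epsilon$-Lipschitz for all $n\ge n_0$.

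For $j\ge n_0$, let $Z_j$ be the set of points whose orbit, started at time $j$, stays in $\mathcal B$. Suppose that a difference $z=z^++z^-$ of two points of $Z_j$ has $|z^+|>|z^-|$. This inequality persists along the two orbits, and $|z^+|$ grows by a factor of at least $a-\epsilon>1$ at each step. That is impossible in $\mathcal B$. Hence $Z_j$ is a Lipschitz graph over a subset of $E^-$, and it has measure zero.

Finally, $\det T_0'$ is a rational function on $\mathbb R^d\setminus\{0\}$. On $\operatorname{span}\{e_1,e_d\}$ it equals

$$\pi(t)\prod_{1<i<d}(1-\omega tm_i/m_1),$$

which is a nonzero polynomial in $t$. So $T_0$ is a local diffeomorphism outside a null set, and preimages of null sets under each $\Psi_n$ are null. Every starting point with $w_n\to w^*$ lies in the preimage of some $Z_j$. These points therefore form a null set. □

**Corollary 3.1.** *Assume $(C_1)$–$(C_4)$.*

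(i) *Let $\omega\ge2/3$. If $A$ is surjective and $\omega\kappa^2<2$, then $r(x_n)/\alpha_n\to r^*$ for every $Q$ and all starting points. If $A$ is an invertible matrix and $\omega\kappa^2>2$, this conclusion fails for (3.7) on an open set of vectors $u$, from almost every starting point.*

(ii) *If $A$ is an invertible matrix with $\kappa\ge2+\sqrt3$, the same failure occurs for every $\omega\in(0,2)$.*

*Proof.* If $\omega\ge2/3$ and $\omega\kappa^2<2$, then $\kappa^2<3$, so $\omega<\Lambda(\kappa)$. Thus (i) follows from Theorems 3.2(iii) and 3.3(i). For (ii), note that $\kappa+\kappa^{-1}\ge4$ and apply Theorem 3.3(ii). □

For large $\kappa$, the constant $1/(1-q)$ in Theorem 3.2(i) behaves like $\kappa^2/(2\omega(2-\omega))$. For linear equations, we now find the exact leading term.

**Theorem 3.4.** *Let $A$ be surjective and $Q=\{b\}$. Under $(C_1)$–$(C_4)$, Algorithm 1 satisfies*

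$$\limsup_{n\to\infty}\frac{\operatorname{dist}(x_n,\Delta)}{\alpha_n}\le\Big(\frac{\kappa^2}{2}+K_\omega\kappa\Big)\|v\|, \tag{3.11}$$

*where $K_\omega$ depends only on $\omega$. Conversely, whenever $\omega\kappa^2>2$, there is an instance in $\mathbb R^2$ for which the left side exceeds $\kappa^2\|v\|/2$.*

*Proof.* Put

$$w_n=\frac{x_n-P_\Delta x_n}{\alpha_n}=\frac{A^\dagger r(x_n)}{\alpha_n}\in\mathcal R(A^*).$$

This sequence is bounded by Theorem 3.2(i). Since $A^\dagger r(Tx)=T_0(A^\dagger r(x))$, equation (3.6) gives

$$w_{n+1}=T_0w_n+v+o(1).$$

For $\epsilon>0$, apply Lemma 2.4 to a tail of $w_n/(\|v\|+\epsilon)$. Letting $\epsilon\to0$ proves (3.11).

For the converse, use (3.7) with $A=\operatorname{diag}(1,\kappa)$, $u=(1,0)$ and $\alpha_n=1/(n+1)$. The vectors $z_n=nx_n$ satisfy $z_{n+1}=T_0z_n+u$. Put

$$a^2=\frac{\omega k-2}{4(2-\omega)}>0.$$

At $z=(k/2,\pm a)$, substitution gives

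$$\omega\frac{\|Az\|^2}{\|A^*Az\|^2}=\frac2k,\qquad T_0z+u=\Big(\frac k2,\mp a\Big).$$

Starting from $x_1=(k/2,a)$, we therefore obtain

$$x_n=\frac1n\Big(\frac k2,(-1)^{n-1}a\Big). \tag{3.12}$$

Hence $\|x_n\|/\alpha_n\to(k^2/4+a^2)^{1/2}>k/2$. □

**Remark 3.1.** Let $Q=\{b\}$, and replace $T$ by the fixed-step operator $x\mapsto x-\tau A^*(Ax-b)$, with $0<\tau<2/\|A\|^2$. The recurrence for $w_n$ is then linear, and $w_n\to(\tau A^*A)^{-1}v$ in $\mathcal R(A^*)$. The worst-case constant is $1/(\tau\sigma_A^2)$, whose infimum over $\tau$ is $\kappa^2/2$.

So, to leading order, every fixed $\omega$ has the same worst case as the best fixed step size. By (3.5), the self-adaptive method reaches order $\kappa^2$ only along orbits whose normalized residual does not converge.

## 4. Numerical examples

**Example 4.1.** The oscillation (3.12) is attracting when $1\le\omega<2$ and $\kappa\ge2$.

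The map $z\mapsto T_0z+u$ commutes with $\Gamma=\operatorname{diag}(1,-1)$. It therefore suffices to examine $\Gamma T_0'(z)$ at $z=(k/2,a)$. There $t_1=2/(\omega k)$ and $t_2=2/\omega$. By (3.8), this matrix has trace and determinant

$$\mathsf t=2-\frac2k-(k+1)c,\qquad \mathsf d=1-\frac2k-(k-1)c,\qquad c=\frac{2(2-\omega)(\omega k-2)}{\omega k(k-1)}>0.$$

Thus $\mathsf d<1$ and $1-\mathsf t+\mathsf d=2c>0$. The remaining stability condition, $1+\mathsf t+\mathsf d>0$, is equivalent to

$$\Big(\frac2\omega-1\Big)(\omega k-2)<\frac{(k-1)^2}{k}.$$

For $k\ge4$, the left side is nonincreasing in $\omega\ge1$. At $\omega=1$ it equals $k-2$, so the condition holds.

For instance, take $\omega=1$ and $\kappa=10$. If $x_n/\alpha_n$ converged, its limit would have norm $1$. On an open set of starting points, however, $\|x_n\|/\alpha_n\to\sqrt{2524.5}\approx50.2$.

**Example 4.2.** We return to [6, Example 4.1]. There $x^*=(-1,-2,1,2)^{\mathrm T}$, $\alpha_n=1/(10n)$ and $Sx=x^*+S_0(x-x^*)$, with

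$$A=\begin{pmatrix}1&1&2&3\\2&3&5&2\\3&-1&-1&-2\\3&5&2&-2\end{pmatrix},\qquad S_0=\frac14\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\0&0&0&3\end{pmatrix}.$$

The parameters give $\omega=0.7$, $(1-\beta)\delta=0.4$ and $v=-0.8x^*$. The argument for Theorem 3.2(ii), with the additional linear term, shows that any limit $w$ of $(x_n-x^*)/\alpha_n$ must satisfy

$$0.7\,\Phi(Aw)+0.4\,(I-S_0)w=-0.8\,x^*.$$

A numerical solution is

$$w\approx(0.608,\ 2.037,\ -1.803,\ -1.546)^{\mathrm T},\qquad\|w\|\approx3.1876.$$

Table 1 shows that this agrees with the published errors. Since $S\ne I$ here, our theorems do not prove that the limit exists in this example.

**Table 1.** The errors $E_n=\|x_n-x^*\|$ reported in [6], divided by $\alpha_n$.

| $n-1$ | $E_n$ | $E_n/\alpha_n$ |
|---|---|---|
| 500 | $6.3660\times10^{-4}$ | 3.1894 |
| 1000 | $3.1853\times10^{-4}$ | 3.1885 |
| 5000 | $6.3743\times10^{-5}$ | 3.1878 |
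| 10000 | $3.1874\times10^{-5}$ | 3.1877 |

## 5. Conclusions

For one constraint and a surjective operator, the normalized residual of Algorithm 1 has only one possible limit, the multiple (3.1) of the Lagrange multiplier. For $\omega\ge2/3$, the threshold for this limit to exist on all problems is $\omega\kappa^2=2$. This is also where the self-adaptive operator stops being nonexpansive. Convergence of the normalized residual gives an error constant of order at most $\kappa$. For linear equations, oscillation raises the worst case to $\kappa^2/2+O(\kappa)$ for every fixed $\omega$.

Three questions remain open: the boundary case $\omega\kappa^2=2$, the exact threshold for $\omega<2/3$, and the effect of a nontrivial set $C$ or mapping $S$.
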